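# Sharp Mistake Bounds for Online Learning on Nearly Realizable Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal H$ be a finite hypothesis class of Littlestone dimension $d$. Sharma and Murthy proposed a learner for inputs that are likely to be realizable. It makes at most $d$ mistakes on realizable sequences, and its stated regret bound on other sequences of length $T$ is $d+\sqrt{0.5\ln|\mathcal H|\,(T-d)}$. Filmus, Hanneke, Mehalel and Moran later showed that the optimal regret is $\Theta(d+\sqrt{dk})$ when the best hypothesis makes $k$ mistakes. For $k\le d$, this estimate leaves the cost of the wrong labels undetermined.

This paper determines that cost. For the worst class of dimension $d$, the optimal expected number of mistakes is
$$d+(1+o(1))\sqrt{\tfrac12\,dk\ln(d/k)}\qquad(k\ge1,\ d/k\to\infty).$$
One algorithm attains this bound without knowing $k$ or $T$. If the learner must also make at most $d+\delta$ expected mistakes on realizable sequences, where $0\le\delta\le1$, then for all $d,k\ge1$ the optimum is
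$$d+k+\Theta\Big(\sqrt{dk\ln(e+d/k)}+\sqrt{d\min\{d,\ln(1/\delta)\}}\Big).$$
With $\delta=0$, a single wrong label doubles the worst-case mistake bound. All lower bounds use finite classes.

**Index Terms:** Online learning, Littlestone dimension, mistake bound, Weighted Majority, finite hypothesis class.

## I. Introduction

### A. Online Learning

In round $t$ of online classification, the learner receives an instance $x_t$, predicts its label, and then sees the label $y_t\in\{0,1\}$. The learner is compared with a class $\mathcal H$ of binary functions.

When some function in $\mathcal H$ explains every label, the optimal number of mistakes is known exactly. When the best function errs often, the optimal regret is known up to a constant factor. This paper concerns the range in between, where only a few labels are wrong.

### B. Basic Settings and Terminologies

(i) **Learner.** A learner $A$ maps the past examples and $x_t$ to the probability $p_t\in[0,1]$ of predicting $1$. Its expected number of mistakes, or *loss*, on a finite sequence $S$ is $M_A(S)=\sum_t|p_t-y_t|$.

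(ii) **Realizability and regret.** Let $k(S)$ be the least number of mistakes of a function in $\mathcal H$ on $S$. The sequence is *$k$-realizable* if $k(S)\le k$, and *realizable* if $k(S)=0$. The regret is $M_A(S)-k(S)$.

(iii) **Littlestone dimension.** $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of instances whose branches are all realizable.

(iv) **Optimal bounds.** Define
$$M^*(d,k)=\sup_{\mathcal H}\ \inf_A\ \sup_{S:\,k(S)\le k}M_A(S),$$
where $\mathcal H$ ranges over nonempty finite classes with $\mathrm{Ldim}(\mathcal H)\le d$. Define $M^*(d,k,\delta)$ in the same way, but allow only learners whose loss is at most $d+\delta$ on every realizable sequence. We call $\delta$ the *tolerance*.

(v) **Notation.** Put
$$\Phi(D,k)=\sqrt{\tfrac12\,Dk\ln(1+D/k)}.$$
This function increases with $k$ and is at most $D$. The letters $c,C$ denote positive absolute constants, which may change between uses. We write $|z|$ for the number of ones in a string $z$, and $\mathrm{dist}$ for Hamming distance. We set $\ln(1/0)=\infty$.

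(vi) **Fair experiments.** A *fair experiment* is a random sequence of bounded length whose labels are independent fair bits. The next instance and the decision to stop are determined by the earlier labels.

The following facts about fair experiments are standard; see [3].

**Lemma 1.**

(a) In a fair experiment, the expected loss of every learner equals half the expected length. It also equals the expected number of ones.

(b) Let $S$ be $k$-realizable, let $i\ge0$ be an integer, and let $\varepsilon>0$. For every learner $A$, some $(k+i)$-realizable extension $S'$ of $S$ has $M_A(S')\ge M_A(S)+i-\varepsilon$.

*Proof.* Every prediction has conditional expected loss $1/2$, and the number of ones is the loss of always predicting $0$. This gives (a).

For (b), fix $h\in\mathcal H$ with at most $k$ mistakes on $S$. Repeat one instance with fair labels until $h$ has erred $i$ more times or $n$ rounds have passed. By (a), $A$ and $h$ have the same expected additional loss. This tends to $i$ as $n\to\infty$. ∎

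## II. Existing Methodologies

In this section, $d=\mathrm{Ldim}(\mathcal H)$.

### A. Realizable case

Littlestone [2] showed that the Standard Optimal Algorithm (SOA) makes at most $d$ mistakes, and that every deterministic learner has mistake bound at least $d$. Filmus et al. [3] showed that the optimal randomized bound is the *randomized Littlestone dimension* $\mathrm{RL}(\mathcal H)$, which lies between $d/2$ and $d$.

### B. Finite hypothesis class and unrealizable case

Weighted Majority and its refinements [4]–[6] give bounds in terms of $|\mathcal H|$. For prediction with expert advice, the case of an almost perfect expert was studied in [7], [8].

The best algorithm of Sharma and Murthy [1] is WM_SOA. It follows SOA until no hypothesis is consistent with the data, and then follows Weighted Majority. Their theorem states the mistake bound $d$ in the realizable case and the regret bound $d+\sqrt{0.5\ln|\mathcal H|\,(T-d)}$ otherwise.

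### C. Arbitrary hypothesis class and unrealizable case

Auer and Long [9] bounded the number of mistakes in terms of $d$ and $k$. Ben-David, Pál and Shalev-Shwartz [10] obtained regret $O(\sqrt{dT\ln T})$, and Alon et al. [11] removed the logarithm. The corresponding multiclass results are in [12], [13].

The closest earlier work is [3]. It identifies the optimal loss on $k$-realizable sequences with a supremum over trees, denoted $\mathrm{RL}_k(\mathcal H)$, and proves
$$\mathrm{RL}_k(\mathcal H)=k+\Theta(\sqrt{kd}+d).$$
It also gives a learner that approaches $\mathrm{RL}_k(\mathcal H)$ without knowing $k$. We use its upper bound in the following form.

**Fact 1 ([3]).** For every class of Littlestone dimension $d$ and every integer $\kappa\ge0$, some learner has loss at most $\kappa+C(\sqrt{\kappa d}+d)$ on every $\kappa$-realizable sequence.

## III. Proposed Methodologies and Theoretical Results

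### A. Problem Statement and Objectives

For $k\le d$, the estimate of [3] is $\Theta(d)$ whatever the value of $k$. It does not tell whether one wrong label costs one extra mistake or $d$ extra mistakes. We have two objectives.

(i) Find the worst-case cost of $k$ wrong labels, with its leading constant when $k=o(d)$.

(ii) Find how this cost depends on the guarantee required on realizable sequences.

### B. Approach

Fix a class $\mathcal H$, finite or infinite. Fix also a learner $B$ whose loss is at most $D\ge1$ on realizable sequences. The learner $B$ may behave arbitrarily after an unrealizable history. For example, $B$ may be SOA or the optimal randomized learner of [3].

We build three algorithms, each using the previous one. The first handles a known number of wrong labels by letting $B$ skip random examples. The second removes the need to know that number. The third enforces the tolerance.

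The building blocks come from earlier work. Running copies of a realizable learner on subsequences appears in [9], [12], and related priors over subsequences appear in [11], [13], [14]. The first algorithm uses the aggregation rule of [5], [6]. The second uses the Prod rule with several learning rates [15]. The third uses the rule of [16], [17] for staying close to a distinguished expert. The main new ingredient is the family of classes in Section IV, which shows that the resulting bounds are optimal.

### C. Proposed Methodologies

#### (i) Weighted Majority with Skipping

For an integer $1\le j\le D/4$, put $\gamma_j=\sqrt{j/D}\le1/2$.

> **Algorithm 1: WM_Skip($j$)**
>
> **Initialize:** $\gamma=\gamma_j$, $\ \eta=2\gamma\sqrt{\ln(1/\gamma)}$, $\ w_1(\emptyset)=1$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $x_t$. For $I\subseteq[t-1]$, let $\xi_I$ be the prediction of $B$ on $x_t$ after seeing only the examples indexed by $I$.
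> 2. For $y\in\{0,1\}$, put $a_y=-\ln\dfrac{\sum_Iw_t(I)e^{-\eta|\xi_I-y|}}{\sum_Iw_t(I)}$.
> 3. Predict $a_0/(a_0+a_1)$ and receive $y_t$.
> 4. Set $w_{t+1}(I)=\gamma\,w_t(I)e^{-\eta|\xi_I-y_t|}$ and $w_{t+1}(I\cup\{t\})=(1-\gamma)\,w_t(I)e^{-\eta|\xi_I-y_t|}$.

*Analysis of WM_Skip.*

**Lemma 2.** On every $j$-realizable sequence, the loss of WM_Skip($j$) is at most $D+\Phi(D,j)+4\sqrt{Dj}$. In particular, it is at most $4D$.

*Proof.* By convexity, $e^{-\eta\xi}+e^{-\eta(1-\xi)}\le1+e^{-\eta}$ for $\xi\in[0,1]$. Hence $e^{-a_0}+e^{-a_1}\le1+e^{-\eta}$. The AM–GM inequality gives
$$a_0+a_1\ge2\ln\frac{2}{1+e^{-\eta}}=\eta-2\ln\cosh\frac\eta2\ge\eta(1-u),\qquad u:=\frac\eta4 .$$
Here $u^2=\frac14\gamma^2\ln(1/\gamma)$, so $u\le1/4$ and $u^2\le\gamma/4$.

Let $I\subseteq[T]$ contain each round independently with probability $1-\gamma$. Let $L_t(I)$ be the loss in round $t$ of the copy of $B$ indexed by $I\cap[t-1]$. The algorithm loses $a_{y_t}/(a_0+a_1)$ in round $t$, and the terms $a_{y_t}$ telescope. Its total loss $M$ therefore satisfies
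$$\eta(1-u)M\le-\ln\mathbb E\exp\Big(-\eta\sum_tL_t(I)\Big).\tag{1}$$

Let $F$ be the set of rounds on which a best hypothesis errs. Condition on the event $I\cap F=\emptyset$, which has probability at least $\gamma^j$. The examples indexed by $I$ are then realizable, so $\sum_{t\in I}L_t(I)\le D$. For $t\notin F$, the event $t\in I$ still has probability $1-\gamma$ and is independent of $L_t(I)$. Hence
$$\mathbb E\Big[\sum_tL_t(I)\ \Big|\ I\cap F=\emptyset\Big]\le j+\frac D{1-\gamma}\le D\Big(1+\frac52\gamma\Big).$$

Apply Jensen's inequality to the conditional expectation in (1), and note that $j\ln(1/\gamma)/\eta=uD$. This gives
$$\frac MD\le\frac{1+u+\frac52\gamma}{1-u}=1+2u+\frac{2u^2+\frac52\gamma}{1-u}\le1+2u+4\gamma .$$
Finally, $2uD=\sqrt{\frac12Dj\ln(D/j)}\le\Phi(D,j)$ and $\gamma D=\sqrt{Dj}$. ∎

#### (ii) Weighted Majority with Mixing

When there are many wrong labels, we use the known bound. Fact 1 and a routine doubling argument, given in Appendix A, provide a learner $G$ such that for every $S$,
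$$M_G(S)\le k(S)+C\big(\sqrt{D\,k(S)}+D\big).\tag{2}$$

> **Algorithm 2: WM_Mix**
>
> **Initialize:** $K=\lfloor D/4\rfloor$, and $W_j=2^{-j}$ for $1\le j\le K$.
>
> **While** $K\ge1$ and the past examples are $K$-realizable:
> 1. Receive $x_t$ and the predictions $p_{j,t}$ of WM_Skip($j$), for $1\le j\le K$.
> 2. Predict $q_t=\sum_j\gamma_jW_jp_{j,t}\big/\sum_j\gamma_jW_j$ and receive $y_t$.
> 3. Multiply $W_j$ by $1+\gamma_jr_{j,t}$, where $r_{j,t}=|q_t-y_t|-|p_{j,t}-y_t|$.
>
> **Afterwards:** follow a fresh copy of $G$.

*Analysis of WM_Mix.*

**Lemma 3.** For every $k\ge1$, the loss of WM_Mix on a $k$-realizable sequence is at most $D+k+\Phi(D,k)+C\sqrt{Dk}$.

*Proof.* First suppose $k\le K$. Let $M$ and $M_k$ be the losses of WM_Mix and WM_Skip($k$).

The loss is affine in the prediction, so $\sum_j\gamma_jW_jr_{j,t}=0$ in every round. Thus $\sum_jW_j$ never changes, and $W_k\le1$ throughout. We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\sum_tr_{k,t}^2\le M+M_k$. Therefore
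$$0\ge-k\ln2+\gamma_k(M-M_k)-\gamma_k^2(M+M_k).$$
Since $k=\gamma_k^2D$ and $M_k\le4D$, this yields
$$(1-\gamma_k)(M-M_k)\le\gamma_kD+2\gamma_kM_k\le9\gamma_kD.$$
So $M\le M_k+18\sqrt{Dk}$, and Lemma 2 gives the claim.

Now suppose $k>K$, so that $D\le2\sqrt{Dk}$. The first case applies to all rounds of the loop except possibly the last, so the loop costs $O(D)$. By (2), the remaining rounds cost at most $k+O(\sqrt{Dk}+D)$. The total is $k+O(\sqrt{Dk})$. ∎

#### (iii) Weighted Majority with a Guard

> **Algorithm 3: WM_Guard**
>
> **Input:** a tolerance $0\le\delta\le\sqrt D$.
>
> **Initialize:** $\alpha=1+\ln(\sqrt D/\delta)$. If $\alpha\le D/4$, put $W_1=e^{-\alpha}$ and $\theta=\sqrt{\alpha/D}$. Otherwise put $W_1=\theta=0$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $x_t$, the prediction $b_t$ of $B$, and the prediction $q_t$ of WM_Mix.
> 2. If the past examples are realizable, predict $p_t=\dfrac{b_t+W_tq_t}{1+W_t}$. After receiving $y_t$, set $W_{t+1}=W_t\big(1+\theta(|b_t-y_t|-|q_t-y_t|)\big)$.
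> 3. Otherwise predict $p_t=q_t$.

*Analysis of WM_Guard.*

Let $\tau$ be the last round in which step 2 is used. Let $L$, $L_B$ and $L_Q$ be the losses of WM_Guard, $B$ and WM_Mix in rounds $1,\dots,\tau$. For $t\le\tau$,
$$\frac{1+W_{t+1}}{1+W_t}=1+\theta\big(|b_t-y_t|-|p_t-y_t|\big).$$
Taking logarithms and summing gives
$$\ln(1+W_{\tau+1})\le W_1+\theta(L_B-L).\tag{3}$$

*Case 1: The input sequence is realizable.* Here $\tau=T$. If $W_1=0$, then $L=L_B$. Otherwise (3) gives $L\le L_B+W_1/\theta$, and $W_1/\theta\le e^{-\alpha}\sqrt D\le\delta$. In both situations,
$$L\le D+\delta.\tag{4}$$

*Case 2: The input sequence is not realizable.* The first $\tau-1$ examples are realizable. Hence $L_B\le D+1$, and $L_Q=O(D)$ by Lemma 3 with $k=1$.

If $W_1=0$, then $L=L_B\le2D$ and $\alpha>D/4$. Otherwise $\theta\le1/2$, and
$$\ln(1+W_{\tau+1})\ge\ln W_{\tau+1}\ge-\alpha+\theta(L_B-L_Q)-\theta^2(L_B+L_Q).$$
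Together with (3), this gives $L-L_Q\le(\alpha+1)/\theta+\theta(L_B+L_Q)=O(\sqrt{D\alpha})$. In both situations,
$$L\le L_Q+C\sqrt{D\min\{D,\alpha\}}.\tag{5}$$

**Theorem 1.** Let $B$ have loss at most $D\ge1$ on every sequence realizable by $\mathcal H$, and let $0\le\delta\le\sqrt D$. Without knowing $T$ or $k(S)$, WM_Guard satisfies the following bounds.

(a) In the realizable case, $M_{\mathrm{WM\_Guard}}(S)\le D+\delta$.

(b) In the unrealizable case, with $k=k(S)$,
$$M_{\mathrm{WM\_Guard}}(S)-k\le D+\sqrt{\tfrac12Dk\ln\Big(1+\frac Dk\Big)}+C\sqrt{Dk}+C\sqrt{D\min\Big\{D,\ln\frac{\sqrt D}\delta\Big\}}.$$

*Proof.* Part (a) is (4). After round $\tau$ the algorithm agrees with WM_Mix, so (5) and Lemma 3 give (b). The constant $1$ in $\alpha$ is absorbed by the term $C\sqrt{Dk}$. ∎

The next theorem shows that these bounds are optimal. It is proved in Section IV.

**Theorem 2.**

(a) Uniformly in $k\ge1$, as $d/k\to\infty$,
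$$M^*(d,k)=d+(1+o(1))\sqrt{\tfrac12\,dk\ln(d/k)}.$$

(b) For all integers $d,k\ge1$ and all $0\le\delta\le1$, with absolute implied constants,
$$M^*(d,k,\delta)=d+k+\Theta\Big(\sqrt{dk\ln(e+d/k)}+\sqrt{d\min\{d,\ln(1/\delta)\}}\Big).$$

(c) For all $d\ge1$, $M^*(d,1,0)\ge2d$.

### Contributions

Table I compares the bounds, with SOA as the learner $B$.

| Algorithm | Loss in the realizable case | Regret for $k\ge1$ |
|---|---|---|
| WM_SOA [1] | $d$ | $d+\sqrt{0.5\ln\lvert\mathcal H\rvert\,(T-d)}$ |
| Filmus et al. [3], given $k$ | $\mathrm{RL}(\mathcal H)\le d$ | $O(d+\sqrt{dk})$ |
| WM_Guard, $\delta=1/d$ | $d+1/d$ | $d+O\big(\sqrt{dk\ln(e+d/k)}\big)$ |
| WM_Guard, $\delta=\sqrt d$ | $d+\sqrt d$ | $d+\sqrt{\frac12dk\ln(1+d/k)}+O(\sqrt{dk})$ |

*Table I. Existing and proposed bounds.*

For $k=o(d)$, Theorem 2(a) replaces the estimate $\Theta(d)$ by the first two terms of the worst-case optimum, each with its exact constant. For $k\ge d$, our regret has the same order as in [3].

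Theorem 2(c) applies to WM_SOA, which has tolerance zero. After one wrong label, its worst-case loss is at least $2d$. Tolerance $1/d$ reduces this to $d+O(\sqrt{d\ln d})$.

Theorem 1 also gives a bound for each individual class. If $D=\mathrm{RL}(\mathcal H)\ge1$, then
$$\mathrm{RL}_k(\mathcal H)\le D+k+\Phi(D,k)+C\sqrt{Dk}.$$

## IV. Construction of Hypothesis Classes and Input Sequences

We bound the Littlestone dimension of each class below by describing a deterministic learner for it. These learners remember all labels, so they err at most once on each instance.

For each class, the hard sequences have bounded length. They can be padded with examples labelled by a best hypothesis. The lower bounds therefore also apply to learners that are given a sufficiently large horizon $T$.

### A. Two building blocks

**Reservoirs.** Present the points of a finite set once each, with fair labels. Stop at the $j$-th one or when the points run out. The set is an *$\varepsilon$-reservoir* if, for every $j\le2d$, the expected number of ones is at least $j-\varepsilon$. Every sufficiently large set has this property. By Lemma 1(a), the experiment costs every learner at least $j-\varepsilon$ in expectation.

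**Lemma 4.** We have $M^*(d,0)\ge d$, $\ M^*(0,k)\ge k$, and
$$M^*(d_1+d_2,k_1+k_2)\ge M^*(d_1,k_1)+M^*(d_2,k_2).$$

*Proof.* For the first bound, take the functions with at most $d$ ones on an $\varepsilon$-reservoir, and let $\varepsilon\to0$. The second follows from Lemma 1(b).

For the third, take the product of two classes on disjoint domains. Running SOA separately on the two domains shows that its dimension is at most $d_1+d_2$. Given a learner, present a hard sequence for the first class. Then present a sequence for the second class that is hard for the learner in its resulting state. ∎

**Trees of blocks.** Fix a finite list of block lengths $\ell_i$, and consider binary strings $z$ made of blocks $z_i\in\{0,1\}^{\ell_i}$. A *node* of depth $i$ is a possible prefix $z_{<i}$. The instances are the pairs $(\nu,t)$, where $\nu$ is a node of some depth $i$ and $t\in[\ell_i]$. Define
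$$f_z(\nu,t)=\begin{cases}z_i(t)&\text{if }\nu=z_{<i},\\0&\text{otherwise.}\end{cases}$$
Let $S_z$ list the instances on the path of $z$ in order, labelled by $f_z$. For uniformly random $z$, the sequence $S_z$ is a fair experiment.

A label $1$ at a node shows that the node is a prefix of $z$. Call the deepest node at which a $1$ has been seen the *current node*. A *tracking learner* chooses a binary *pattern* for a node when that node becomes current. On new instances it predicts as follows.

- At the current node, it follows the pattern.
- At deeper nodes, or if there is no current node yet, it predicts $0$.
- At all other nodes, the label is determined by the current node, and it predicts that label.

**Lemma 5.** Suppose the labels are given by $f_z$ and the instances arrive in any order. A tracking learner errs only at nodes on the path of $z$ that become current. At such a node $z_{<i}$ with pattern $\pi_i$, it makes at most $1+\mathrm{dist}(\pi_i,z_i)$ mistakes. If $\pi_i=0$, it makes at most $|z_i|$ mistakes there.

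*Proof.* The current node is always on the path, so off the path both labels and predictions are $0$. Before $z_{<i}$ or a deeper node becomes current, a mistake at $z_{<i}$ reveals a $1$ and makes $z_{<i}$ current. While it is current, mistakes occur only where $\pi_i$ and $z_i$ differ. Once a deeper node is current, $z_i$ is known. If $\pi_i=0$, every mistake at the node is on a label $1$. ∎

The same proof applies if tracking is used only on the nodes below the root.

### B. A class on which one wrong label is expensive

**Proposition 6.** As $d\to\infty$, $\ M^*(d,1)\ge d+(1-o(1))\sqrt{\frac12d\ln d}$.

The idea is to hide the wrong label in the first block, at a position determined by the later blocks. To keep many positions possible on a realizable sequence, the adversary must withhold many ones of the first block. Each withheld one saves the learner a mistake. If only a few positions remain possible, the learner uses them to predict the later blocks.

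*Proof.* Fix $0<\varepsilon<1/2$. Let $d$ be large in terms of $\varepsilon$, and put $\lambda=\ln d$.

**Step 1: Parameters.** Set
$$n_0=\lfloor d/\lambda\rfloor,\quad \rho=\lfloor n_0/4\rfloor,\quad s=\lceil3\sqrt{d\lambda}\rceil,\quad r=\lceil e^{\sqrt\lambda}\rceil,\quad w=\lceil\lambda^4\rceil .$$
The tree has a root block $z_0$ of length $n_0$, followed by two stages. Stage $j$ has $b_j$ blocks of length $n_j$, where
$$b_1=\lfloor\lambda^3\rfloor,\quad n_1=\Big\lfloor\frac d{\lambda^4}\Big\rfloor,\quad b_2=\Big\lfloor\frac{\ln(\rho/s)}{\ln r}\Big\rfloor,\quad n_2=\Big\lfloor\frac{2d-n_0-b_1n_1}{b_2}\Big\rfloor .$$
The total length $N$ is at most $2d$. Moreover,
$$b_1n_1\le d/\lambda,\qquad b_2n_2=(2-o(1))d,\qquad b_2\ln r=(\tfrac12-o(1))\lambda,\qquad n_2=O(d/\sqrt\lambda).$$
Put $g_j=(1-\varepsilon)\sqrt{\frac12n_j\ln r}$. Then
$$\frac{b_1g_1}{\lambda\sqrt d}\to\infty,\qquad b_2g_2=(1-\varepsilon-o(1))\sqrt{d\lambda/2}.\tag{6}$$

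**Step 2: Codewords.** We use the following classical estimate [18, Ch. VII]. If $x\to\infty$ and $x=o(n^{1/6})$, then
$$\Pr\big[\mathrm{Bin}(n,\tfrac12)\le n/2-x\sqrt n/2\big]=e^{-(1+o(1))x^2/2}.$$
Take $x=(1-\varepsilon)\sqrt{2\ln r}$. A Hamming ball of radius $n_j/2-g_j$ then has measure at least $r^{\varepsilon-1}$ in $\{0,1\}^{n_j}$.

Thus $r$ balls with independent uniform centres leave an expected fraction at most $\exp(-r^\varepsilon)\le d^{-2}$ uncovered. For each stage, fix $r$ centres that achieve this bound, and call them *codewords*.

The *symbol* of a block is the index of its nearest codeword, with ties broken by a fixed rule. Let $u(z)\in[r]^{b_1}$ and $v(z)\in[r]^{b_2}$ be the symbol strings of the two stages.

**Step 3: The position of the wrong label.** Given a map $\Gamma:[r]^{b_1}\times[r]^{b_2}\to[\rho]$ and a set $J\subseteq[\rho]$, call $u$ *heavy for $J$* if $\Gamma(u,v)\in J$ for at least $w$ strings $v$. We claim that $\Gamma$ can be chosen so that
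$$\text{every $J$ with $|J|\le s$ has fewer than $s$ heavy strings.}\tag{7}$$

It suffices to consider $|J|=s$. Choose the values of $\Gamma$ independently and uniformly. Since $r^{b_2}s\le\rho$, a given $u$ is heavy with probability at most
$$\binom{r^{b_2}}{w}(s/\rho)^w\le\frac1{w!}.$$
These events are independent for different $u$. By a union bound, (7) fails with probability at most $(\rho\,r^{b_1}/w!)^s$. This is less than $1$, because $\ln(\rho\,r^{b_1})=O(\lambda^{7/2})$ and $w\ge\lambda^4$. Fix a map satisfying (7).

**Step 4: The class and the hard sequences.** Call $z$ *good* if the following conditions hold.

1. Each block of stage $j$ is within distance $n_j/2-g_j$ of its nearest codeword.
2. Each block of stage $j$ is within distance $n_j/2+\sqrt{n_j\lambda}$ of every codeword of that stage.
3. In each run of consecutive blocks, of total length $\ell$, the number of ones differs from $\ell/2$ by at most $\sqrt{\ell\lambda}$.

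These are $d^{o(1)}$ individual requirements. For uniform $z$, each fails with probability at most $2d^{-2}$, by Step 2 or Hoeffding's inequality. So $z$ is good with probability at least $1-1/N$.

A good string has $|z_0|\ge\rho$. Define $h_z$ from $f_z$ by changing a single value: the $\Gamma(u(z),v(z))$-th one of the root block becomes $0$. Let
$$\mathcal H=\{h_z:z\text{ is good}\}.$$

For good $z$, the sequence $S_z$ is $1$-realizable. Every learner has average loss $N/2$ over all $z$, and the strings that are not good contribute at most $1$ to this average. Hence
$$\text{every learner loses at least $N/2-1$ on some $1$-realizable sequence.}\tag{8}$$

**Step 5: A deterministic learner.** Suppose the labels are given by $h_z$ and the instances arrive in any order. The learner uses tracking below the root. On new root instances it predicts $0$ until a label $1$ appears below the root. That label reveals $z_0$, and from then on the learner predicts according to $z_0$.

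At that moment, let $J$ be the set of $i\in[\rho]$ such that the $i$-th one of $z_0$ has not yet been seen with label $1$. If the moment never comes, define $J$ at the end of the sequence, for the analysis only. Since $h_z$ is $0$ at the changed position,
$$\Gamma(u(z),v(z))\in J.$$

The learner makes at most $|z_0|-|J|$ mistakes at the root before that moment, and at most one afterwards. Its pattern $\pi_i$ will be a function of $J$ and $z_{<i}$. By Lemma 5 and condition 3, its total number of mistakes is at most
$$\frac{n_0}2-|J|+\sum_{i\ge1}\mathrm{dist}(\pi_i,z_i)+O(\sqrt d).\tag{9}$$

To choose patterns, we use *Halving on a list* of symbol strings for a stage. At each block, keep the listed strings that agree with all earlier symbols of the stage. These symbols can be read from the node. Guess the most common next symbol among the remaining strings, and use its codeword as the pattern. If no string remains, use the pattern $0$. A wrong guess at least halves the list, so a list of size at most $m$ causes at most $1+\log_2m$ wrong guesses.

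*Suppose $|J|>s$.* The learner uses the pattern $0$ everywhere. By condition 3, (9) is at most
$$N/2+\sqrt{2d\lambda}-s+O(\sqrt d)\le N/2-\sqrt{d\lambda}.$$

*Suppose $|J|\le s$.* In stage 1, the learner uses Halving on the heavy strings. By (7), it makes $O(\lambda)$ wrong guesses. The distances in this stage are bounded as follows:

- a correct guess contributes at most $n_1/2-g_1$;
- a wrong guess contributes at most $n_1/2+\sqrt{n_1\lambda}$;
- the final run of blocks with an empty list contributes at most half its length plus $\sqrt{b_1n_1\lambda}\le\sqrt d$.

Since $\lambda\sqrt{n_1\lambda}\le\sqrt d$, stage 1 contributes at most $b_1n_1/2+O(\sqrt d)$.

Every node of stage 2 determines $u(z)$, so the learner can distinguish the following two cases.

If $u(z)$ is heavy, the list in stage 1 never becomes empty, so $b_1-O(\lambda)$ guesses are correct. By (6), stage 1 then contributes at most $b_1n_1/2-\lambda\sqrt d$. The learner uses the pattern $0$ in stage 2, which contributes at most $b_2n_2/2+\sqrt{2d\lambda}$. Again (9) is at most $N/2-\sqrt{d\lambda}$.

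If $u(z)$ is not heavy, the list $\{v:\Gamma(u(z),v)\in J\}$ has fewer than $w$ elements and contains $v(z)$. The learner uses Halving on this list in stage 2. That stage contributes at most
$$\frac{b_2n_2}2-b_2g_2+(1+\log_2w)\big(g_2+\sqrt{n_2\lambda}\big).$$
The last term is $O(\lambda^{-1/4}\ln\lambda)\sqrt{d\lambda}=o(\sqrt{d\lambda})$.

By (6), in every case the learner makes at most $N/2-(1-2\varepsilon)\sqrt{d\lambda/2}$ mistakes. Therefore
$$d':=\mathrm{Ldim}(\mathcal H)\le N/2-(1-2\varepsilon)\sqrt{d\lambda/2}\le d.$$

**Step 6: Conclusion.** By (8) and Lemma 4,
$$M^*(d,1)\ge(N/2-1)+(d-d')\ge d+(1-2\varepsilon)\sqrt{d\lambda/2}-1.$$
Since $\varepsilon$ was arbitrary, the proposition follows. ∎

### C. Classes for an arbitrary number of wrong labels

**Proposition 7.** Uniformly in $k\ge1$, as $d/k\to\infty$,
$$M^*(d,k)\ge d+(1-o(1))\sqrt{\tfrac12dk\ln(d/k)}.\tag{10}$$
Moreover, for all $d,k\ge1$,
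$$M^*(d,k)\ge d+k+c\sqrt{dk\ln(e+d/k)}.\tag{11}$$

*Proof.* With $m=\lfloor d/k\rfloor$, Lemma 4 gives $M^*(d,k)\ge kM^*(m,1)+d-km$. Proposition 6 now gives (10). This also proves (11) when $d/k$ exceeds a suitable absolute constant $R$.

For the remaining range, we first show that for every integer $\kappa\ge1$,
$$M^*(1,\kappa)\ge1+\kappa+c\sqrt\kappa.\tag{12}$$
Take the functions with at most one $1$ on $n$ points. This class has dimension $1$. Run the following experiment with fair labels, cutting it off after $n$ rounds.

1. Present new points until some point $x$ receives label $1$.
2. Repeat $x$ until it has received $\kappa$ zeros. Let $Z$ be the number of ones in this step.
3. If $Z<\kappa$, present new points until $\kappa-Z$ further ones appear.

If $Z\ge\kappa$, the indicator of $x$ makes $\kappa$ mistakes. Otherwise the indicator of the last point does. Every outcome, including one that is cut off, is therefore $\kappa$-realizable.

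Without the cutoff, $Z$ is a sum of $\kappa$ independent geometric variables of mean $1$ and variance $2$. As $n\to\infty$, the expected number of ones tends to
$$1+\mathbb E\max\{Z,\kappa\}=1+\kappa+\tfrac12\mathbb E|Z-\kappa|.$$
The second and fourth moments of $Z-\kappa$ are $2\kappa$ and $O(\kappa^2)$. Hölder's inequality then gives $\mathbb E|Z-\kappa|\ge c\sqrt\kappa$. By Lemma 1(a), (12) follows.

If $k\le d\le Rk$, Lemma 4 and (12) give
$$M^*(d,k)\ge kM^*(1,1)+d-k\ge d+k+ck.$$
If $k>d$, put $\kappa=\lfloor k/d\rfloor\ge k/(2d)$. Then
$$M^*(d,k)\ge dM^*(1,\kappa)+k-d\kappa\ge d+k+c\sqrt{dk}.$$
In both ranges this implies (11). ∎

### D. Classes on which a small tolerance is expensive

Write $\mathrm{ones}(P)$ for the number of labels $1$ in a sequence $P$.

**Lemma 8.** Let $P$ be a fair experiment on points outside an $\varepsilon$-reservoir, with $\mathrm{ones}(P)\le d$. Suppose every outcome is realizable when followed by any labelling of the reservoir with at most $d-\mathrm{ones}(P)$ ones. Let $A$ have loss at most $d+\delta$ on realizable sequences. Then every event of probability $\beta>0$ contains an outcome with
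$$M_A(P)\ge\mathrm{ones}(P)-(\delta+\varepsilon)/\beta.$$

*Proof.* Continuing on the reservoir shows that $M_A(P)+d-\mathrm{ones}(P)-\varepsilon\le d+\delta$ for every outcome. Thus $\mathrm{ones}(P)-M_A(P)+\delta+\varepsilon$ is nonnegative. By Lemma 1(a), its mean is $\delta+\varepsilon$. It is therefore at most $(\delta+\varepsilon)/\beta$ somewhere on the event. ∎

**Proposition 9.** For all $d\ge1$, $\ M^*(d,1,0)\ge2d$.

*Proof.* The domain consists of points $e_0,\dots,e_{d-1}$ and an $\varepsilon$-reservoir. The class contains two types of functions:

- *Type I:* value $1$ at $e_0$, and at most $d$ ones in total.
- *Type II:* value $0$ at $e_0$, value $1$ at $e_1,\dots,e_{d-1}$, and at most $d$ ones in the reservoir.

Consider a learner that predicts $0$ on the reservoir and follows Type II elsewhere. A mistake outside the reservoir reveals Type I. After that, it predicts $1$ at $e_0$ and $0$ at every other new point. It makes at most $d$ mistakes on either type, so the dimension is at most $d$.

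Present $e_0,e_1,\dots,e_{d-1}$ with fair labels, stopping at the first zero. Lemma 8 applies, through Type II if the first label is $0$ and through Type I otherwise. The outcome with $d$ ones has probability $2^{-d}$, so a learner of tolerance zero loses at least $d-2^d\varepsilon$ on it.

Continuing on the reservoir with up to $d$ ones forces a further loss of $d-\varepsilon$. A function of Type II errs on the whole sequence only at $e_0$. Let $\varepsilon\to0$. ∎

**Proposition 10.** There are absolute constants $d_0$ and $C_0\ge1$ with the following property. If $d\ge d_0$, $\ C_0\ln d\le\Lambda\le d$ and $\delta\le e^{-\Lambda}$, then
$$M^*(d,1,\delta)\ge d+\tfrac14\sqrt{d\Lambda}-5.$$

*Proof.* Put $a=\lfloor\sqrt{d\Lambda}/4\rfloor$ and $b=\lceil\sqrt d\rceil$. Use a tree with blocks $1,\dots,b$ of lengths $\ell_i=\max\{i,4\}$. For large $d$, its total length $N$ satisfies $d/2\le N\le d-1$.

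Let $X_i$ be the number of ones minus the number of zeros in the first $i$ blocks. Define
$$\mathcal G=\{z:\ X_i\ge4i\text{ for all }i\le b,\ \text{ and }\ X_b\ge a+b+1\}.$$

**Step 1: The measure of $\mathcal G$.** Let $R_t$ be the simple random walk defined by a uniform string $z$, extended to $2N$ steps. For a large absolute constant $j_0$, consider the following increasing events.

- The first $2^{j_0}$ steps are all upward. This has constant probability.
- For each $j$ with $j_0\le j\le\log_2N$, the event that $R_t\ge9\cdot2^{j/2}$ for all $t\in[2^j,2^{j+1}]$. By Donsker's theorem, each has probability at least a positive absolute constant.
- The event $R_N\ge a+b+1$.

To bound the last event, choose $x\in\{a+b+1,a+b+2\}$ with the parity of $N$. For large $d$, we have $x\le\sqrt{d\Lambda}/2\le N$. The entropy lower bound for binomial coefficients gives
$$\Pr[R_N=x]\ge\frac{e^{-x^2/N}}{N+1}\ge\frac{e^{-\Lambda/2}}{N+1}.$$

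Block $i$ ends at a time $t\ge\max\{4i,i^2/2\}$, so $4i\le\min\{t,6\sqrt t\}$. The listed events together therefore imply $z\in\mathcal G$. Harris's inequality [19] states that increasing events of independent bits are positively correlated. Hence, if $C_0$ is large enough,
$$\Pr[\mathcal G]\ge d^{-C}e^{-\Lambda/2}\ge e^{-\Lambda}.$$

**Step 2: The class.** Add to the tree a point $e_0$ and an $e^{-\Lambda}$-reservoir. The class contains three types of functions:

- *Type 0:* zero outside the reservoir, with at most $d$ ones.
- *Type I:* value $1$ at $e_0$, equal to some $f_z$ on the tree, with at most $d$ ones in total.
- *Type II:* value $0$ at $e_0$, equal to $f_z$ on the tree for some $z\in\mathcal G$, with at most $d+a$ ones in total.

**Step 3: The dimension is at most $d$.** Call a node $z_{<i}$ *live* if $X_j\ge4j$ for all $1\le j<i$. Consider the following learner.

- On new reservoir points, it predicts $0$.
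- On the tree, it uses tracking. The pattern is all ones at live nodes and $0$ at other nodes. At the root, it switches to the pattern $0$ after wrongly predicting $1$ there once.
- At $e_0$, it predicts $1$ exactly when a $1$ has already been seen in the tree.

There is one exception. If $e_0$ receives label $1$ before any tree instance does, the learner predicts $0$ on all later new instances. In that event the target has Type I and every mistake is on a label $1$, so there are at most $d$ mistakes. A target of Type 0 also causes at most $d$ mistakes. Assume from now on that neither situation occurs.

For Type I, there is no mistake at $e_0$. We claim that the tree causes at most $|z|+1$ mistakes. Let $j+1$ be the depth of the deepest live node on the path of $z$. If $j=0$, at most one mistake in the tree is on a label $0$, and the claim holds.

If $j\ge1$, the first block consists of ones, so the switch at the root never happens. Apply Lemma 5 to every block except block $j+1$, and bound the mistakes in that block by its length. The number of mistakes in the tree is at most
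$$|z|-X_j+j+\ell_{j+1}\le|z|-3j+\max\{j+1,4\}\le|z|+1.$$
This proves the claim. The reservoir contains at most $d-1-|z|$ ones, so the total is at most $d$.

For Type II, every node on the path is live. By Lemma 5, the tree causes at most $|z|-X_b+b\le|z|-a-1$ mistakes. The point $e_0$ causes at most one, and the reservoir at most $d+a-|z|$. The total is again at most $d$.

**Step 4: The hard sequence.** Present $e_0$ with a fair label. If the label is $0$, stop. Otherwise present $S_z$ for a uniform $z$. Lemma 8 applies to this experiment, through Types 0 and I.

The event that $e_0$ has label $1$ and $z\in\mathcal G$ has probability at least $e^{-\Lambda}/2$. So every learner of tolerance $\delta$ loses at least $1+|z|-4$ on some outcome in this event.

Continue on the reservoir with up to $d+a-|z|$ ones. This forces a further loss of at least $d+a-|z|-1$. The total loss is at least $d+a-4$, and a function of Type II errs only at $e_0$. ∎

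### E. Proof of Theorem 2

For (a), the lower bound is (10). The upper bound is Theorem 1 with $B=\mathrm{SOA}$, $D=d$ and $\delta=\sqrt d$, because $k+C\sqrt{dk}=o(\sqrt{dk\ln(d/k)})$ as $d/k\to\infty$.

For (b), put
$$\Psi=\sqrt{dk\ln(e+d/k)},\qquad\Lambda=\min\{d,\ln(1/\delta)\}.$$
Since $(e+d/k)^k\ge e+d$, we have $\Psi\ge\sqrt{d\ln(e+d)}$. The upper bound now follows from Theorem 1 and the inequality $\min\{d,\ln(\sqrt d/\delta)\}\le\Lambda+\frac12\ln d$.

For the lower bound, (11) gives $M^*(d,k,\delta)\ge d+k+c\Psi$. If $d<d_0$ or $\Lambda<C_0\ln d$, then $\sqrt{d\Lambda}=O(\Psi)$ and this suffices. Otherwise, taking $d_0$ large enough, Proposition 10 and Lemma 1(b) give
$$M^*(d,k,\delta)\ge d+k+\tfrac14\sqrt{d\Lambda}-6\ge d+k+c\sqrt{d\Lambda}.$$
Averaging the two lower bounds proves (b).

Part (c) is Proposition 9. ∎

## V. Conclusion and Future Work

For the worst class of Littlestone dimension $d$, a number $k=o(d)$ of wrong labels costs $(1+o(1))\sqrt{\frac12dk\ln(d/k)}$ mistakes beyond the realizable bound. Insisting on the exact realizable bound raises the cost of one wrong label to at least $d$. Theorem 2(b) gives the order of the cost for every tolerance between $0$ and $1$.

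Two questions are left open. First, the leading constant of the regret is not determined here when $k$ is comparable to or larger than $d$. Second, WM_Skip maintains exponentially many copies of the base learner, and we do not know whether polynomially many suffice for the same bound.

## Appendix A. Proof of Bound (2)

Fair labels along a shattered tree show that $\mathrm{Ldim}(\mathcal H)\le2D$. For an integer $\kappa\ge D$, Fact 1 therefore gives a learner $G_\kappa$ with loss at most $\kappa+C\sqrt{\kappa D}$ on $\kappa$-realizable sequences. On a sequence $S$ with $k(S)\le\kappa$, its loss is in fact at most $k(S)+C\sqrt{\kappa D}$. Otherwise Lemma 1(b) would give an extension of $S$ that violates the guarantee.

The learner $G$ runs in phases $i=0,1,\dots$, with $\kappa_i=2^i\lceil D\rceil$. Phase $i$ uses a fresh copy of $G_{\kappa_i}$. It ends with the first round after which the examples of that phase are no longer $\kappa_i$-realizable.

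Let $k_i$ be the least number of mistakes of a hypothesis within phase $i$. The loss in that phase is at most $k_i+1+C\sqrt{\kappa_iD}$, and $\sum_ik_i\le k(S)$. A phase $i\ge1$ starts only if $\kappa_{i-1}<k(S)$. Summing the geometric series gives (2). ∎
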